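\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{How Many Block Steps Does Deviation Maximization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deviation Maximization chooses a block of QR pivots from the cosines between columns, and certifies it by diagonal dominance. We determine how many such blocks a factorization needs. For a matrix with $n$ columns and condition number at most $\kappa\ge2$, a variant that may also remove columns from the block needs $O(\sqrt{n\log\kappa})$ steps. For $\kappa\le\exp(cn/\log^2n)$ this is optimal over all column orders, and over all certificates that use only upper bounds on the moduli of the cosines. With the original pairwise test the answer is $n^{2/3}(\log\kappa)^{1/3}$, up to a factor $(\log n)^{1/3}$. As a consequence, we find the worst-case order of the number of diagonally dominant pivot blocks in a block Cholesky factorization.
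\end{abstract}

\section{Introduction}

QR factorization with column pivoting goes back to Businger and Golub \cite{BG}. It chooses one column at a time, and so does its BLAS-3 version in LAPACK \cite{QSB}. Several later methods choose many pivots at once, by means of tournaments \cite{DGGX}, random sketches \cite{DG}, or a pivoted Cholesky factorization of the Gram matrix \cite{FNY}. All of them find the block by factorizing an auxiliary matrix.

The Deviation Maximization (DM) of Dessole and Marcuzzi \cite{DM} needs no such factorization. It collects long columns whose pairwise cosines are small. If they are small enough, the cosine matrix is diagonally dominant and the block is well conditioned. Dessole and Marcuzzi report that this certificate tends to give small blocks, and their code replaces it with a check made during the Householder reduction. Their analysis concerns the singular values of the computed factor, and gives no lower bound on the block sizes. It is then natural to ask what the certificate costs: \emph{how many steps does a factorization need if every block must be certified by its cosines?}

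Diagonally dominant pivot blocks are also used in multilevel solvers, see Saad \cite{Saad} and MacLachlan and Saad \cite{MS}. The closest result we know is due to Kyng, Lee, Peng, Sachdeva and Spielman \cite[Section 3.2]{KLPSS}, who eliminate a matrix in $O(\log n)$ strongly dominant blocks. They require the whole matrix to be (block) diagonally dominant. For general positive definite matrices we are not aware of an earlier sublinear bound.

In this paper we answer the question. A single step may be forced to take one column, but the selection can be arranged so that a small block makes the largest column norm decrease. For DM with a limit on the block size, this gives $O(n^{2/3}(\log\kappa)^{1/3})$ steps. For a new variant, DM with Removals (DMR), it gives $O(\sqrt{n\log\kappa})$ steps. We then construct matrices on which no column order does better, up to a factor $(\log n)^{1/3}$ in the first case and a constant in the second.

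Section \ref{sec:sel} introduces the cosine tests and DMR. Section \ref{sec:steps} proves the upper and lower bounds and applies them to the Cholesky factorization. Section \ref{sec:impl} deals with the cost of the selection and with two simpler rules that need linearly many steps. Section \ref{sec:concl} lists what remains open, and the Appendix collects auxiliary results.

\subsection{Notation}
Matrices are real, arithmetic is exact, and $\log$ is the natural logarithm. We write $\mathbb I$ for the identity, $\mathbf 1$ for the vector of ones, $|E|$ for the entrywise modulus of $E$, and $[T]_{p:q,p:q}$ for a diagonal block of $T$. Norms without a subscript are $2$-norms, and $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$. Triangular factors have a positive diagonal. A Gaussian matrix has independent $N(0,1)$ entries. Throughout, $\tau$ is a norm threshold with $0<\tau\le\sqrt3/2$, which includes the value $0.15$ recommended in \cite{DM}.

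\section{Subset selection by cosine tests}\label{sec:sel}

Let $C=(\mathbf c_1\dots\mathbf c_k)$ have nonzero columns. Its cosine matrix $\Theta(C)$ has entries $\theta_{ij}=\mathbf c_i^T\mathbf c_j/(\|\mathbf c_i\|\|\mathbf c_j\|)$. We measure its distance from the identity in three ways.

\begin{defn}
With $E=\Theta(C)-\mathbb I$, set
\[
\rho_P(C)=(k-1)\max_{i,j}|e_{ij}|,\qquad
\rho_D(C)=\|E\|_\infty,\qquad
\rho_H(C)=\lambda_{\max}(|E|).
\]
Given $0<\eta\le1$, the matrix $C$ passes the \textbf{pairwise test}, the \textbf{dominance test} or the \textbf{$H$-test} if the corresponding quantity is at most $\eta$.
\end{defn}

We have $\|E\|\le\rho_H\le\rho_D\le\rho_P$, so each test implies the next. The dominance test is the hypothesis on the cosines in \cite[Lemma 1]{DM}, and the pairwise test is the way DM enforces it.

The condition $\rho_H<1$ says that $\Theta$ is an $H$-matrix in the sense of Ostrowski \cite{Ost}. No weaker test can rest on upper bounds for the $|\theta_{ij}|$ alone. Indeed, $\mathbb I-|E|/\max\{1,\rho_H\}$ is positive semidefinite with unit diagonal, so it is a cosine matrix. Its entries are no larger in modulus than those of $\Theta$, and its smallest eigenvalue is $\max\{0,1-\rho_H\}$.

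Now let $C$ be a nonzero matrix from which a block is to be selected, and let $\mu$ be its largest column norm. The \emph{candidate set} is $I=\{j:\|\mathbf c_j\|\ge\tau\mu\}$. If a block $C_J$ of candidates passes any of the tests, then
\begin{equation}\label{eq:smin}
\sigma_{\min}(C_J)\ge\tau\sqrt{1-\eta}\;\mu .
\end{equation}
For $J\subseteq I$ and $j\in I$, define the \emph{load}
\[
w_j(J)=\sum_{i\in J\setminus\{j\}}|\theta_{ij}|.
\]
We want a block in which the members have small loads and all other candidates have large ones. Algorithm \ref{alg} finds one by local search. Its termination proof is a weighted form of a classical switching argument, see Lov\'asz \cite{Lov}.

\begin{algorithm}[h]
\caption{Deviation Maximization with Removals, $J=DMR(C,\tau,\eta)$}\label{alg}
\begin{algorithmic}[1]
\State compute the candidate set $I$ and set $J=\emptyset$
\Loop
\If{some $i\in J$ has $w_i(J)>\eta$} remove one such $i$ from $J$
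\ElsIf{some $j\in I\setminus J$ has $w_j(J)\le\eta/2$} insert one such $j$ in $J$
\Else{} \Return $J$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:dmr}
Let $0<\eta<1$. Algorithm \ref{alg} returns a block of some size $k\ge1$ after at most $3k$ insertions and removals. The block passes the dominance test, and every column of $C$ has squared distance at most
\[
\Big(1-\frac{\eta^2}{8k}\Big)\mu^2
\]
from its span.
\end{lem}
\begin{proof}
Consider
\[
\Phi(J)=\frac{3\eta}{4}|J|-\sum_{i,j\in J,\ i<j}|\theta_{ij}|.
\]
Inserting $j$ changes $\Phi$ by $3\eta/4-w_j\ge\eta/4$, and removing $i$ changes it by $w_i-3\eta/4>\eta/4$. Since $\Phi(\emptyset)=0$ and $\Phi(J)\le3\eta|J|/4$, the algorithm stops, and it makes at most $3k$ moves. At the end the loads are at most $\eta$ on $J$, which is the dominance test. They exceed $\eta/2$ on $I\setminus J$, and in particular $J\neq\emptyset$.

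Take $j\in I\setminus J$ and let $\mathbf v=(\theta_{ij})_{i\in J}$. The eigenvalues of $\Theta(C_J)$ lie in $(0,2)$. Hence the projection of $\mathbf c_j/\|\mathbf c_j\|$ on the span of $C_J$ has squared norm
\[
\mathbf v^T\Theta(C_J)^{-1}\mathbf v\ge\frac{\|\mathbf v\|^2}{2}\ge\frac{\|\mathbf v\|_1^2}{2k}>\frac{\eta^2}{8k}.
\]
This proves the claim for candidates. Every other column has squared norm below $\tau^2\mu^2\le3\mu^2/4$.
\end{proof}

Unlike DM, this procedure may leave out the longest column. The rank-revealing estimates in \cite[Section 3.3]{DM} are not affected. They use the selection only through $\sigma_{\min}(C_J)\ge\sqrt{\gamma+\tau^2-1}\,\mu$, where $\gamma>1-\tau^2$ is the dominance gap, and this follows from \eqref{eq:smin} with $\eta=1-\gamma$.

\section{Number of steps in block QR decompositions}\label{sec:steps}

Let $A$ be a nonzero $m\times n$ matrix. Before step $s=0,1,\dots$ we have
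\[
A\Pi^{(s)}=Q^{(s)}\begin{pmatrix}R_{11}^{(s)}&R_{12}^{(s)}\\&R_{22}^{(s)}\end{pmatrix},\qquad R_{22}^{(0)}=A .
\]
Let $\mu_s$ be the largest column norm of the trailing matrix $R_{22}^{(s)}$. The step selects $k_s$ of its columns and reduces them to a triangular diagonal block $T_s$, which has the same cosine matrix. The new trailing norms are the distances of the other columns from the span of the selected ones, so $\mu_{s+1}\le\mu_s$.

Given $0<\varepsilon\le1$, we stop when no column is left or $\mu_s<\varepsilon\mu_0$. We denote by $N$ the number of steps performed and by $r=\sum_sk_s$ the number of pivots. Since $\mu_{N-1}\ge\varepsilon\mu_0$,
\begin{equation}\label{eq:budget}
\sum_{s=0}^{N-2}\log\frac{\mu_s^2}{\mu_{s+1}^2}\le2\log\frac1\varepsilon .
\end{equation}

Suppose that $A$ has full column rank and $\kappa(A)\le\kappa$, with $\kappa\ge2$. Every trailing column then has norm at least $\sigma_{\min}(A)$, while $\mu_0\le\sigma_{\max}(A)$. Thus $\varepsilon=1/\kappa$ gives the complete factorization. In this case our bounds are expressed through
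\begin{equation}\label{eq:x}
x=\frac{\eta^2n}{\log\kappa}.
\end{equation}

\subsection{QR factorization with the pairwise test}

DM starts from a longest column and scans the candidates once. It accepts a candidate if its cosines with all accepted columns are smaller than $\delta$ in modulus. We fix an integer $b\ge2$, take $\delta=\eta/b$, and end the scan as soon as $b$ columns have been accepted. The resulting blocks pass the pairwise test.

\begin{thm}\label{thm:pair}
For $0<\eta<1$, this factorization satisfies
\[
N\le1+\frac rb+\frac{2b^2}{\eta^2}\log\frac1\varepsilon .
\]
If $A$ has full column rank, $\kappa(A)\le\kappa$ and $x>1$, the choice $b=\lceil x^{1/3}\rceil$ completes the factorization in at most $1+9n/x^{1/3}$ steps.
\end{thm}
\begin{proof}
At most $r/b$ steps have $k_s=b$. In any other step the scan is completed, so each unselected candidate has a cosine of modulus at least $\delta$ with a selected column. Since also $\tau^2\le3/4\le1-\delta^2$, we get $\mu_{s+1}^2\le(1-\delta^2)\mu_s^2$. By \eqref{eq:budget}, at most $2\delta^{-2}\log(1/\varepsilon)$ of the first $N-1$ steps are of this kind. The last claim follows from $x^{1/3}\le b\le2x^{1/3}$.
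\end{proof}

\subsection{QR factorization with the dominance test}

In the proof above, a short block gains a factor $1-\eta^2/b^2$. Lemma \ref{lem:dmr} replaces the square of the block size by its first power, and this changes the exponent.

\begin{thm}\label{thm:dom}
For $0<\eta<1$, the factorization with DMR pivoting satisfies
\[
N\le1+\frac4\eta\sqrt{r\log\frac1\varepsilon}.
\]
If $A$ has full column rank and $\kappa(A)\le\kappa$, it is complete after at most $1+4n/\sqrt x$ steps.
\end{thm}
\begin{proof}
Lemma \ref{lem:dmr} and \eqref{eq:budget} give
\begin{equation}\label{eq:harm}
\sum_{s=0}^{N-2}\frac1{k_s}\le\frac{16}{\eta^2}\log\frac1\varepsilon .
\end{equation}
By the Cauchy--Schwarz inequality, $(N-1)^2\le r\sum_{s\le N-2}1/k_s$.
\end{proof}

Inequality \eqref{eq:harm} also shows that at most $1+16b\eta^{-2}\log(1/\varepsilon)$ blocks have size at most $b$, whatever the dimensions of $A$.

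\subsection{Worst-case lower bounds for all column orders}

A lower bound must take into account every pivoting rule, including those that ignore the column norms or plan all steps in advance. We need a matrix whose trailing columns stay correlated in every order. A Gaussian matrix with $\nu$ columns and $O(\nu)$ rows has cosines of order $\nu^{-1/2}$. Multiplying $\ell$ such matrices raises them to order $\sqrt{\ell/\nu}$, while $\log\kappa$ grows only linearly in $\ell$. We show that small cosines are rare enough to allow a union bound over all permutations.

\begin{defn}
Let $\nu,\ell,h$ be positive integers and let $R$ be nonsingular and upper triangular of order $\nu$. Its \textbf{windows} are the $\lfloor\nu/(2h)\rfloor$ diagonal blocks $[R]_{a+1:a+2h,\,a+1:a+2h}$ with $a=0,2h,4h,\dots$. A window is \textbf{correlated} if its cosine matrix satisfies
\begin{equation}\label{eq:corr}
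\sum_{i=1}^h\sum_{j=h+1}^{2h}|\theta_{ij}|>\frac{h^2}{200}\sqrt{\frac\ell\nu}.
\end{equation}
\end{defn}

\begin{lem}\label{lem:hard}
Suppose that $\nu\ge2$, $h\ge17\log\nu$ and $\nu\ge500\,\ell h\log\nu$. There is a matrix $A_0$ of order $\nu$ with $\kappa(A_0)\le2^\ell$ such that, for every permutation $\Pi$, the triangular factor of $A_0\Pi$ has at least $\nu/(8h)$ correlated windows.
\end{lem}
\begin{proof}
The hypotheses imply $\nu>4000$ and $5\ell\le\nu$. Let $X=X_\ell\cdots X_1$ be a product of independent Gaussian matrices, where $X_1$ is $25\nu\times\nu$ and the others are square of order $25\nu$.

We use the standard reduction of a Gaussian product to triangular factors, cf.\ Newman \cite{New}. Write $X_1=Q_1R_1$ and $X_iQ_{i-1}=Q_iR_i$ as thin QR factorizations. Each $X_iQ_{i-1}$ is Gaussian and independent of $X_1,\dots,X_{i-1}$. Hence the triangular factor of $X$ is $R_\ell\cdots R_1$, where the $R_i$ are independent with the law $\mathcal B(25\nu,\nu)$ described in Appendix \ref{app:gauss}. By \eqref{eq:gauss} with $t=\sqrt\nu/2$, we have $\kappa(R_i)\le6.5/3.5<2$ except with probability $2e^{-\nu/8}$. Therefore
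\begin{equation}\label{eq:cond}
\Pr\big(\kappa(X)>2^\ell\big)\le2\ell e^{-\nu/8}<\tfrac12 .
\end{equation}

A window of $R_\ell\cdots R_1$ is the product of the corresponding windows of the $R_i$, so distinct windows are independent. We claim that each of them satisfies
\begin{equation}\label{eq:claim}
\Pr(\text{the window is not correlated})\le\nu^{-16h}.
\end{equation}

Consider the window that starts at $a+1$, and set $d=25\nu-a$, so that $d-h\ge24\nu$. Up to a positive scalar, the window is $T=Z_\ell\cdots Z_1$, where the matrices $\sqrt d\,Z_i$ are independent with law $\mathcal B(d,2h)$. Partition into blocks of order $h$:
\[
Z_i=\begin{pmatrix}U_i&W_i\\&V_i\end{pmatrix},\qquad
T=\begin{pmatrix}U&W\\&V\end{pmatrix}.
\]
All the $U_i,V_i,W_i$ are independent. The matrices $\sqrt d\,U_i$ and $\sqrt d\,V_i$ have laws $\mathcal B(d,h)$ and $\mathcal B(d-h,h)$, and $\sqrt d\,W_i$ is Gaussian. Put $U_{>i}=U_\ell\cdots U_{i+1}$ and $V_{<i}=V_{i-1}\cdots V_1$, with empty products equal to $\mathbb I$. Then
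\[
U=U_{>0},\qquad W=\sum_{i=1}^\ell U_{>i}W_iV_{<i}.
\]

Let $\mathcal G$ be the event that $\sigma_{\min}^2(U_{>i})\ge1/2$ for $0\le i\le\ell$ and $\sigma_{\min}^2(V_{<i})\ge1/3$ for $1\le i\le\ell$. It does not depend on the $W_i$. Apply Lemma \ref{lem:prod} with $q=\lfloor\nu/(2\ell)\rfloor$ to $T$ and to the $2\ell-1$ nonempty products above. This is allowed since $40\ell q\le20\nu\le d-h$. The $V_i$ are normalized by $\sqrt d$ in place of $\sqrt{d-h}$, which multiplies the squared singular values of their products by at least $(1-h/d)^\ell\ge2/3$. Since $q\ge250h\log\nu-1$, we obtain
\begin{equation}\label{eq:bad}
\Pr(\mathcal G^c)+\Pr\big(\|T\|^2>\tfrac32\big)\le4\ell\cdot81^he^{-q/10}\le\nu^{1+h-25h}\le\nu^{-23h}.
\end{equation}

The inner products between the first $h$ and the last $h$ columns of $T$ form the matrix $Y=U^TW$. Condition on values of the $U_i$ and $V_i$ for which $\mathcal G$ holds. The entries of $Y$ are then jointly normal with mean zero, and for every matrix $F$ of order $h$,
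\[
\operatorname{Var}\big(\operatorname{tr}(F^TY)\big)
=\frac1d\sum_{i=1}^\ell\big\|U_{>i}^TUFV_{<i}^T\big\|_F^2
\ge\frac{\ell}{12d}\|F\|_F^2\ge\sigma^2\|F\|_F^2,
\]
where $\sigma^2=\ell/(300\nu)$. The conditional density of $Y$ is therefore at most $(2\pi\sigma^2)^{-h^2/2}$.

If the window is not correlated and $\|T\|^2\le3/2$, then
\[
\sum_{i,j}|y_{ij}|\le\frac32\cdot\frac{h^2}{200}\sqrt{\frac\ell\nu}\le0.13\,\sigma h^2 .
\]
The set of such $Y$ has volume $(0.26\,\sigma h^2)^{h^2}/(h^2)!\le(0.26\,e\sigma)^{h^2}$. Its conditional probability is thus at most
\[
\big(0.26\,e/\sqrt{2\pi}\big)^{h^2}\le e^{-h^2}\le\nu^{-17h}.
\]
Together with \eqref{eq:bad}, this proves \eqref{eq:claim}.

There are $\omega=\lfloor\nu/(2h)\rfloor\ge\nu/(4h)$ windows. By independence, the probability that at least half of them are not correlated is at most $2^\omega\nu^{-8h\omega}\le2^\nu\nu^{-2\nu}$. For fixed $\Pi$, the matrix $X\Pi$ has the same law as $X$. The probability that this happens for some $\Pi$ is then at most $\nu!\,2^\nu\nu^{-2\nu}<1/2$. In view of \eqref{eq:cond}, some realization of $X$ avoids both events. We take its triangular factor as $A_0$.
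\end{proof}

We can now state the main result. It places no restriction on the norms of the pivots.

\begin{thm}\label{thm:low}
There are absolute constants $K,c>0$ with the following property. Let $n\ge2$, $\kappa\ge2$ and $0<\eta\le1$, and suppose that the number $x$ in \eqref{eq:x} satisfies $x\ge K\log^2n$.
\begin{enumerate}
\item[(i)] There is a matrix $A$ of order $n$ with $\kappa(A)\le\kappa$ such that, whenever $A\Pi=QR$ and $R$ is partitioned into $N$ diagonal blocks that pass the $H$-test,
\[
N\ge\frac{c\,n}{\sqrt x}=\frac c\eta\sqrt{n\log\kappa}.
\]
\item[(ii)] There is a matrix $A$ of order $n$ with $\kappa(A)\le\kappa$ such that, whenever $A\Pi=QR$ and $R$ is partitioned into $N$ diagonal blocks that pass the pairwise test,
\[
N\ge\frac{c\,n}{(x\log n)^{1/3}}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Set $\ell=\lfloor\log_2\kappa\rfloor$ and $z=\eta^2n/\ell$. Then $x/2\le z\le2x$, and so $z\ge(K/2)\log^2n$.

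(i) Take $\nu=n$ and $h=\lceil200\sqrt z\rceil$. If $K$ is large enough, then $17\log n\le h\le201\sqrt z$ and $500h\log n\le z\le n/\ell$. Let $A$ be the matrix of Lemma \ref{lem:hard}.

A window that lies inside one diagonal block passes the $H$-test, by Lemma \ref{lem:inh}. If $\mathbb I+E$ is its cosine matrix, the left side of \eqref{eq:corr} is at most
\[
\tfrac12\mathbf 1^T|E|\mathbf 1\le\eta h\le\frac{h^2}{200}\sqrt{\frac\ell n}.
\]
Such a window is not correlated. Every correlated window therefore contains the first index of some block. The windows are disjoint, so $N\ge n/(8h)\ge n/(1608\sqrt z)$.

(ii) We use a direct sum of smaller matrices, each of which has larger cosines. Set
\[
y=(z\log n)^{1/3},\qquad
\nu=\Big\lfloor\frac{\ell y^2}{\eta^2}\Big\rfloor=\Big\lfloor\frac{n\log n}{y}\Big\rfloor,\qquad
h=\lceil17\log n\rceil\le19\log n .
\]
We have $y\ge(K/2)^{1/3}\log n$. For large $K$ it follows that $y\ge1$, $\nu\le n$ and $\nu\ge\ell y^2/2\ge500\,\ell h\log n$. Let $A_0$ be given by Lemma \ref{lem:hard}, and let
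\[
A=\diag\big(A_0,\dots,A_0,\ \sigma_{\min}(A_0)\mathbb I\big)
\]
have order $n$, with $g=\lfloor n/\nu\rfloor$ copies of $A_0$. Then $\kappa(A)\le\kappa$, $g\nu\ge n/2$ and $g\le2y/\log n$.

Let $A\Pi=QR$. Columns from different summands are orthogonal, so the entries of $R$ that link them vanish. The principal submatrix of $R$ on the positions of one copy is the triangular factor of a column permutation of $A_0$. The $g$ copies thus provide at least $g\nu/(8h)\ge n/(16h)$ correlated windows. These occupy disjoint sets of $2h$ positions, which need not be consecutive in $R$.

Each boundary between two blocks separates the positions of at most one window of each copy. Hence at most $gN$ windows meet more than one block.

Now consider a correlated window inside a block $T$ of order $k$, and let $p$ be its first position in $T$. In $[T]_{p:k,p:k}$, the columns of the window vanish outside the rows of the window. Its cosine matrix is therefore a principal submatrix of $\Theta([T]_{p:k,p:k})$. By Lemma \ref{lem:inh}, its off-diagonal entries are at most $\eta/(k-p)$ in modulus. Since $\sqrt{\ell/\nu}\ge\eta/y$, inequality \eqref{eq:corr} forces $k-p<200y$. The window then lies in the last $201y$ positions of $T$, and $T$ contains at most $101y/h$ such windows.

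Counting both kinds of windows gives $n/(16h)\le N(g+101y/h)$. Since $gh\le38y$, we conclude that $N\ge n/(2224\,y)$. As $z\le2x$, both claims hold with $c=1/3000$.
\end{proof}

Theorems \ref{thm:dom} and \ref{thm:low}(i) match in all three parameters $n$, $\kappa$ and $\eta$. In the stated range, the best average block size that can be guaranteed has order $\sqrt x$, both for the dominance test and for the $H$-test. For the pairwise test its order lies between $x^{1/3}$ and $(x\log n)^{1/3}$.

Notice that the lower bounds already hold for $\kappa=2$, when every diagonal block of every triangular factor is well conditioned. The steps are forced by the certificate alone.

\subsection{Block Cholesky factorization}

For a symmetric positive definite $G$, consider the factorizations
\[
\Pi^TG\Pi=L\diag(G_0,\dots,G_{N-1})L^T,
\]
where $L$ is block lower triangular with identity diagonal blocks. We call the $G_s$ the pivot blocks.

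\begin{cor}
Every symmetric positive definite $G$ of order $n$ has such a factorization with at most $1+4\sqrt{n\log\kappa(G)}$ pivot blocks, all strictly diagonally dominant. If $n\ge2$ and $4\le\kappa\le\exp(n/(K\log^2n))$, some $G$ with $\kappa(G)\le\kappa$ needs at least $(c/2)\sqrt{n\log\kappa}$ such blocks, for every $\Pi$.
\end{cor}
\begin{proof}
Write $G=A^TA$, so that $\kappa(G)=\kappa(A)^2$ and $G_s=T_s^TT_s$. Use DMR with $\tau=0.85$, $\eta=0.8$ and $\varepsilon=1/\kappa(A)$. If $d_i$ are the column norms of $T_s$, then
\[
\sum_{j\ne i}d_id_j|\theta_{ij}|\le\eta\,d_i\mu_s\le\frac\eta\tau\,d_i^2<d_i^2 .
\]
Thus $G_s$ is strictly diagonally dominant, and Theorem \ref{thm:dom} gives the upper bound.

Conversely, let $G_s$ be strictly diagonally dominant with diagonal part $\Delta$. The matrix $|\Theta(T_s)-\mathbb I|$ is similar to $\Delta^{-1}|G_s-\Delta|$, whose $\infty$-norm is below $1$. Hence $\rho_H(T_s)<1$, and Theorem \ref{thm:low}(i) applies with $\eta=1$ and $\sqrt\kappa$ in place of $\kappa$.
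\end{proof}

In particular, the $O(\log n)$ bound of \cite{KLPSS} does not extend to positive definite matrices of condition number $4$.

\section{Implementation issues}\label{sec:impl}

We comment on the cost of DMR and on two choices made above.

By Lemma \ref{lem:dmr}, a block of size $k$ requires at most $2k$ insertions, and each needs one row of the cosine matrix of the candidates. The loads are updated in $O(n)$ operations per move. The selection thus costs $O(mnk)$ operations, the same order as the trailing update. These rows are matrix-vector products unless the Gram matrix is already available, as it is in the Cholesky setting. Our bounds count block updates and do not by themselves predict execution times.

Next, the threshold $\delta$ should be tied to the size of the block. The certified choice in \cite[Section 2]{DM} is $\delta\le\tau^2/(k_{\max}-1)$, where $k_{\max}$ is the number of candidates other than the first pivot. Take $n\ge9$ and
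\[
A^TA=(1-4/n)\mathbb I+(4/n)\mathbf 1\mathbf 1^T,
\]
so that $\kappa(A)\le3$. Eliminating one column turns a common cosine $\theta$ into $\theta/(1+\theta)$. After $s$ eliminations all norms are equal, all cosines equal $1/(n/4+s)$, and $\delta\le1/(n-s-2)$. Each of the first $\lfloor3n/8\rfloor$ steps therefore selects a single column.

Last, one might scan the candidates by decreasing norm and accept each one that preserves the dominance test, with no removals. This rule can also need linearly many steps. Take a block diagonal matrix whose blocks are upper triangular of order $2$ with cosine $\eta<1$, and whose column norms decrease strictly from $1$ to $0.9$. Replace all entries above the blocks by a sufficiently small positive number. The condition number is bounded in terms of $\eta$ only. At each step the first two columns bring the load of the first one to $\eta$. No other column is orthogonal to the first, so all are rejected, and the rule takes $n/2$ steps.

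\section{Conclusions}\label{sec:concl}

We have shown that pivot blocks certified by diagonal dominance lead to $\Theta(\sqrt{n\log\kappa})$ steps in the worst case, and that DMR attains this order. No certificate based only on upper bounds for the moduli of the cosines does better. The pairwise test raises the exponent of $n$ from $1/2$ to $2/3$.

The factor $(\log n)^{1/3}$ between the two bounds for the pairwise test remains open, as does the range $x<K\log^2n$. The constants in Theorem \ref{thm:low} are crude, and we have not carried out numerical experiments. The lower bounds do not apply to the relaxed algorithm implemented in \cite{DM}, which checks its pivots during the Householder reduction. They show that some further information of this kind is necessary to guarantee larger blocks.

\appendix
\section{Auxiliary results}

\subsection{About cosine matrices of triangular blocks}

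It is classical that Schur complements inherit diagonal dominance, see e.g.\ \cite{CM}. We prove the two versions used above.

\begin{lem}\label{lem:inh}
Let $T$ be nonsingular and upper triangular of order $k$, and let $0<\eta\le1$. If $T$ passes the $H$-test, so does every diagonal block $[T]_{p:q,p:q}$. The same holds for the pairwise test.
\end{lem}
\begin{proof}
Deleting the last row and column replaces $\Theta$ by a principal submatrix, which preserves both tests. By induction it is enough to consider $T'=[T]_{2:k,2:k}$, and we may assume $k\ge3$. Scale the columns of $T$ to unit norm and write
\[
T^TT=\begin{pmatrix}1&\mathbf v^T\\\mathbf v&\mathbb I+F\end{pmatrix},\qquad
T'^TT'=\mathbb I+F-\mathbf v\mathbf v^T .
\]
Let $D=\diag\big(\sqrt{1-v_i^2}\big)$ and $E'=\Theta(T')-\mathbb I$. Then $DE'D$ is the off-diagonal part of $F-\mathbf v\mathbf v^T$.

Suppose that $\rho_H(T)\le\eta$. Take $\mathbf u\ge0$ and set $t=|\mathbf v|^T\mathbf u$. The quadratic form of $|\Theta(T)-\mathbb I|$ at $(t,\mathbf u)$ gives
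\[
2t^2+\mathbf u^T|F|\mathbf u\le\eta(t^2+\|\mathbf u\|^2).
\]
Using $\eta\le1$ twice, we get
\[
\mathbf u^TD|E'|D\mathbf u\le\mathbf u^T|F|\mathbf u+t^2-\sum_iv_i^2u_i^2
\le\eta\|\mathbf u\|^2-\sum_iv_i^2u_i^2\le\eta\|D\mathbf u\|^2 .
\]
The largest eigenvalue of $|E'|$ has a nonnegative eigenvector, so $\rho_H(T')\le\eta$.

Suppose instead that all cosines between distinct columns of $T$ are at most $\delta=\eta/(k-1)$ in modulus. Then
\[
|e'_{ij}|\le\frac{\delta+\delta^2}{1-\delta^2}=\frac{\eta}{k-1-\eta}\le\frac\eta{k-2},
\]
which is the pairwise test for $T'$.
\end{proof}

\subsection{About Gaussian matrices}\label{app:gauss}

For $d\ge k$, let $\mathcal B(d,k)$ be the law of the triangular factor $R$ of a $d\times k$ Gaussian matrix. For fixed $\mathbf u$, the variable $\|R\mathbf u\|^2$ is distributed as $\|\mathbf u\|^2\chi_d^2$.

By Bartlett's decomposition \cite[Theorem 3.2.14]{Mui}, the entries of $R$ are independent, with $r_{ii}^2\sim\chi^2_{d-i+1}$ and $r_{ij}\sim N(0,1)$ for $i<j$. In particular, a diagonal block of order $k'$ that starts at index $a+1$ has law $\mathcal B(d-a,k')$. Moreover, for $t\ge0$ we have
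\begin{equation}\label{eq:gauss}
\sqrt d-\sqrt k-t\le\sigma_{\min}(R)\le\sigma_{\max}(R)\le\sqrt d+\sqrt k+t
\end{equation}
with probability at least $1-2e^{-t^2/2}$, see \cite[Corollary 5.35]{Ver}.

\begin{lem}\label{lem:prod}
Let $P=Z_p\cdots Z_1$, where the matrices $\sqrt d\,Z_i$ are independent with law $\mathcal B(d,k)$. If $q$ is a positive integer with $40pq\le d$, then
\[
\Pr\big(\|P^TP-\mathbb I\|>\tfrac12\big)\le2\cdot9^ke^{-q/10}.
\]
\end{lem}
\begin{proof}
Fix a unit vector $\mathbf u$. By successive conditioning, $\|P\mathbf u\|^2$ is a product of $p$ independent copies of $\xi=\chi_d^2/d$. The moments
\[
\mathbb E\,\xi^q=\prod_{i=0}^{q-1}\Big(1+\frac{2i}d\Big),\qquad
\mathbb E\,\xi^{-q}=\prod_{i=1}^{q}\Big(1-\frac{2i}d\Big)^{-1}
\]
are both at most $e^{4q^2/d}$, since $1+t\le(1-t)^{-1}\le e^{2t}$ for $0\le t\le1/2$. Markov's inequality gives
\[
\Pr\Big(\big|\log\|P\mathbf u\|^2\big|>\tfrac15\Big)\le2e^{4pq^2/d-q/5}\le2e^{-q/10}.
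\]
Outside this event, $|\mathbf u^T(P^TP-\mathbb I)\mathbf u|\le1/4$. The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points. For a symmetric $M$, the norm $\|M\|$ is at most twice the maximum of $|\mathbf u^TM\mathbf u|$ over this net \cite[Lemmas 5.2 and 5.4]{Ver}. A union bound concludes the proof.
\end{proof}

\end{document}
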